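# Linearization suffices: a local converse theorem for ellipsoidal tube NMPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex schemes for robust nonlinear Model Predictive Control (NMPC) linearize along a nominal trajectory and enclose the error in a tube. Their stability guarantees normally require a stabilizable linearization at the setpoint. We determine what is required if the nominal trajectory may leave the setpoint. For discrete time systems with uniformly bounded and Lipschitz Jacobians, possibly time-varying, we prove that two local properties are equivalent.

1. Every small state can be steered to the origin exponentially fast in open loop, with a Hölder bound on states and inputs.
2. For every small $r$, a single ellipsoidal tube with affine feedback, certified by linearization, takes the ball of radius $r$ into the ball of radius $r^2$ in $O(\log(1/r))$ steps. Its size and disturbance margin are bounded by fixed powers of $r$.

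No rank condition, analyticity or genericity is assumed. For time-invariant models that are affine in an unknown parameter and have the first property uniformly, we derive an adaptive controller that, given the tubes, solves one second order cone program per step. For small initial states and disturbances it satisfies the constraints and converges exponentially to a ball whose radius is a power of the disturbance bound. It needs neither a common stabilizing gain nor persistent excitation. These are existence results, and the exponents are not optimized. Counterexamples show that neither the exponential rate nor differentiability can be dropped.

**Index Terms:** nonlinear model predictive control, tube model predictive control, adaptive control, controllability, return method

## I. Introduction

Tube methods make robust NMPC tractable by replacing a search over feedback laws with a search over a nominal trajectory and a sequence of simple sets. When the model is linearized along that trajectory and the remainder is bounded, the online problem becomes convex [1]–[3]. Buerger and Cannon [1] combine this construction with ellipsoidal sets and set membership estimation. They assume one linear gain that stabilizes all admissible models near the origin, which is less demanding than the incremental stabilizability used in [4], [5]. The recent adaptive scheme of [6] also assumes open loop stability or a locally stabilizing feedback.

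The gain assumed in [1] can exist only if the linearization at the setpoint is stabilizable. This excludes wheeled vehicles at rest and many other systems that have no continuous stabilizing state feedback [7]. Such systems can defeat NMPC with quadratic costs [8], and they are treated by nonconvex NMPC with tailored costs [9], [10]. It is therefore natural to ask whether linearization, affine feedback and ellipsoids impose a real restriction on the class of systems that can be controlled.

This note shows that, for local exponential convergence with Hölder bounds, they impose none. Suppose that each state near the origin can be steered to it exponentially fast by some input sequence. The sequence may depend discontinuously on the state. Theorem 1 then provides one small nominal trajectory whose linearization yields a contracting ellipsoidal tube for a whole neighbourhood, and it shows that the converse holds too. The system may be time-varying, so the result also applies to tracking a reference trajectory. Theorem 2 gives the adaptive counterpart. Its stability bound, unlike [1, Thm. 3], has no residual term due to the parameter set or the linear embedding of the model. Both theorems are local, require Lipschitz Jacobians, and give Hölder rather than linear gains.

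The idea of leaving an equilibrium in order to improve the linearization is Coron's return method [11], [12]. Trajectories with controllable linearizations are known to exist for smooth or analytic systems under accessibility rank conditions [12], [13]. Grasse [14] obtained full-rank loops for a class of small-time locally controllable $C^1$ systems, and Tian and Li [15] used decaying excursions to stabilize particular nonholonomic systems. These results concern accessible or controllable time-invariant systems. We know of no earlier converse to the return method that assumes only exponential convergence. Under that assumption some directions may be impossible to influence, and one must prove that they decay. Sard's theorem is unavailable at our level of smoothness, and a time-varying system need not have a spectral splitting.

Our proof enlarges, one dimension at a time, a space of input variations whose effects outlast the inputs. This follows the pattern of Krener's induction [16]. Each new direction comes from a tilted minimization, as in the mean value inequalities of [17]. A determinant count borrowed from spectral theory [18] replaces the spectral splitting. The adaptive controller changes its estimate only after a falsification, as in [19], [20].

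Section II defines the two properties. Sections III and IV construct the nominal trajectory, and Section V proves the equivalence. Sections VI and VII describe and analyse the adaptive controller. Section VIII gives examples and counterexamples, and Section IX concludes.

*Notation:* Norms are Euclidean or induced, $\|e\|_V^2=e^\top Ve$, and $\mathcal E(V,\beta^2)=\{e:\|e\|_V\le\beta\}$. The closed ball of radius $r$ about the origin is $\mathbb B_r$. Logarithms have base 2. For a sequence $\xi$ and $0<\mu\le1$ we write $\|\xi\|_\mu=(\sum_{k\ge0}\mu^{-2k}\|\xi_k\|^2)^{1/2}$, so that $\|\xi_k\|\le\|\xi\|_\mu$.

## II. Control problem

Consider
$$x_{t+1}=f_t(x_t,u_t)+w_t,\qquad f_t(0,0)=0,\tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. We assume throughout that, on $\mathbb B_1\subset\mathbb R^{n+m}$, each $f_t$ is differentiable, $\|Df_t\|\le L$, and $Df_t$ is $L$-Lipschitz, with $L\ge1$ independent of $t$. Any other ball can be rescaled to $\mathbb B_1$. The error relative to a reference trajectory of a smooth plant has this form if the reference stays in a compact set.

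A *trajectory* is a solution of (1) with $w=0$. We count time from its start and denote the Jacobians along it by $A_k,B_k$. Its *variation* $y_k(e,\xi)$ solves
$$y_{k+1}=A_ky_k+B_k\xi_k,\qquad y_0=e.$$

**Definition 1.** System (1) is *exponentially controllable*, with exponent $\alpha\in(0,1]$, if there are $C,\hat r>0$ and $\lambda\in(0,1)$ with the following property. For every $t$ and $x\in\mathbb B_{\hat r}$, some trajectory with $x_t=x$ satisfies
$$\|(x_{t+k},u_{t+k})\|\le C\lambda^k\|x\|^\alpha\qquad\forall k\ge0.\tag{2}$$
Its input sequence is called a *null control*.

Stability theory for NMPC without terminal conditions commonly assumes trajectories with $\ell(x_k,u_k)\le C\lambda^k\min_u\ell(x_0,u)$, where $\ell$ is the stage cost [21]. This implies (2) whenever $\ell$ lies between multiples of two powers of $\|(x,u)\|$.

**Definition 2.** A *tube* of length $T$ and *margin* $\sigma$ consists of a trajectory $(x_k^0,u_k^0)$, gains $K_k$, matrices $V_k\succ0$ and scalars $\beta_k>0$ such that
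$$\beta_{k+1}\ge\gamma_k\beta_k+\|V_{k+1}\|^{1/2}\left(\tfrac L2\kappa_k^2\beta_k^2+\sigma\right),\qquad 0\le k<T,\tag{3}$$
where
$$\gamma_k=\|V_{k+1}^{1/2}(A_k+B_kK_k)V_k^{-1/2}\|,\qquad \kappa_k=\left\|\begin{bmatrix}I\\K_k\end{bmatrix}V_k^{-1/2}\right\|.$$
Its *size* is $\max_{k<T}(\|(x_k^0,u_k^0)\|+\kappa_k\beta_k)$, which must not exceed 1. Its *sections* are $\mathcal X_k=x_k^0+\mathcal E(V_k,\beta_k^2)$.

If $x_k\in\mathcal X_k$ and $u_k=u_k^0+K_k(x_k-x_k^0)$, the linearization error is at most $\frac L2\kappa_k^2\beta_k^2$. Hence (3) gives $x_{k+1}\in\mathcal X_{k+1}$ whenever $\|w_k\|\le\sigma$. This is the construction of [1], [2], with the time-varying $K_k,V_k$ allowed in [1, Remark 3] and a quadratic bound on the remainder.

## III. Regular windows

In Sections III and IV, system (1) is exponentially controllable. By halving $\alpha$ and reducing $\hat r$ we may take $C=1$. A *constant* depends only on $n,L,\lambda,\alpha$. The threshold for a number to be *large* may also depend on $\hat r$. Fix equally spaced rates
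$$\lambda_0:=\lambda^{\alpha/2}<\mu_n<\dots<\mu_1<\mu_0<\bar\mu<1,$$
and let $\bar A_k=\nabla_xf_k(0,0)$.

**Definition 3.** A window $\{t,\dots,t+W-1\}$ is *regular at scale $h$* if, for each $\mu\in\{\mu_0,\dots,\mu_n\}$,
$$\|e\|_\mu\le2^h\,\|(e_k-\bar A_{k-1}e_{k-1})_k\|_\mu\tag{4}$$
for every sequence $e$ that vanishes outside $\{t,\dots,t+W-2\}$.

Regularity excludes variations that grow and then decay by a large factor relative to $\mu^k$. It can fail, but there is always a scale at which it fails rarely.

**Lemma 1.** Let $\psi>0$. There is an integer $J$, depending only on $\psi$ and constants, with the following property. For all integers $H,N\ge1$ there is $h\in\{2H,4H,\dots,2^JH\}$ such that $\{0,\dots,N-1\}$ contains at most $\psi N/h$ pairwise disjoint windows that are irregular at scale $h$.

*Proof.* For each rate $\mu$, let $\mathcal L_\mu$ be the matrix of the map
$$(\hat e_k)_{k=0}^{N-1}\mapsto(\hat e_k-\mu^{-1}\bar A_{k-1}\hat e_{k-1})_{k=0}^{N-1},\qquad\hat e_{-1}=0.$$
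It has determinant 1 and norm at most $\Lambda=1+L/\lambda_0$. Its singular values $s_i$ therefore satisfy
$$\sum_{s_i<1}\log(1/s_i)=\sum_{s_i>1}\log s_i\le nN\log\Lambda.$$
Let $b_\mu(h)$ count the singular values below $2^{-h}$, and put $h_j=2^jH$. The numbers $h_j$ below $\log(1/s_i)$ sum to at most $2\log(1/s_i)$. Hence
$$\sum_{j=1}^Jh_j\sum_\mu b_\mu(h_j)\le2n(n+1)N\log\Lambda.$$
If $J\ge2n(n+1)\log\Lambda/\psi$, some $h=h_j$ has $\sum_\mu b_\mu(h)\le\psi N/h$.

A violation of (4) gives a vector $\hat e_k=\mu^{-k}e_k$ with $\|\mathcal L_\mu\hat e\|<2^{-h}\|\hat e\|$. Both $\hat e$ and $\mathcal L_\mu\hat e$ are supported in the window. Disjoint windows thus give orthogonal vectors with orthogonal images. By the min-max principle, at most $b_\mu(h)$ of them can violate (4) for the rate $\mu$. ∎

To use regularity for the nonlinear system we cut off its nonlinear part. Let $h$ be a large integer and set
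$$R=2^{-2h},\qquad\Gamma=2^{2h},\qquad\varepsilon=2^{-3h/\alpha}.$$
Fix a smooth function $\varphi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For $z=(x,u)\in\mathbb R^n\times\mathbb B_R$, define
$$\tilde f_k(z)=Df_k(0)z+\varphi(\|x\|/R)\big(f_k(z)-Df_k(0)z\big).$$
Then $\tilde f_k=f_k$ for $\|x\|\le R$. Where the cutoff is nonzero, the bracket is $O(R^2)$ and its derivative is $O(R)$. So there is a constant $L_1$ such that $D\tilde f_k$ is bounded by $L_1$, is $L_1$-Lipschitz, and satisfies $\|\nabla_x\tilde f_k-\bar A_k\|\le L_1R$.

The chain rule and induction on $k$ now give a constant $E\ge\max\{2,1/\lambda\}$ with the following property.

> **(S)** For trajectories of $\tilde f$, $k\ge1$ and $\mu\in[\lambda_0,1]$, the derivative of the map $(x_0,u)\mapsto\mu^{-k}x_k$ is bounded by $E^k$ and is $E^k$-Lipschitz. Increments $(e,\xi)$ are measured by $\|e\|+\|\xi\|_\mu$.

**Lemma 2.** Let $\{0,\dots,W-1\}$ be regular at a large scale $h$. Let $(e_k,\xi_k)$ be the difference between two trajectories of $\tilde f$, or a variation along one. Then, for $\mu\in\{\mu_0,\dots,\mu_n\}$ and $0\le k\le T<W$,
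$$\mu^{-k}\|e_k\|\le\Gamma\big(\|e_0\|+\|\xi\|_\mu+\mu^{-T}\|e_T\|\big).\tag{5}$$

*Proof.* In both cases $\|e_{k+1}-\bar A_ke_k\|\le L_1R\|e_k\|+L_1\|\xi_k\|$. Apply (4) to the truncation $e'$ of $e$ to $\{0,\dots,T-1\}$. This gives
$$\|e'\|_\mu\le2^h\Big(\|e_0\|+\mu^{-T}\|e_T\|+\tfrac{L_1}{\lambda_0}\big(R\|e'\|_\mu+\|\xi\|_\mu\big)\Big).$$
For large $h$ we have $2^hL_1R/\lambda_0\le\frac12$ and $2^{h+1}L_1/\lambda_0\le\Gamma$. This proves (5) for $k<T$, and the case $k=T$ is trivial. ∎

## IV. Nominal trajectories with contracting linearizations

The next lemma is the main step. Its proof shows that if a direction can be neither cancelled nor left to decay, then the null control for a small displacement in that direction supplies a new input variation.

**Lemma 3.** There is a constant integer $c_1$ such that the following holds for large $h$. Suppose a window of $W=c_1h$ points is regular at scale $h$, and let $\|x\|\le\varepsilon$. Then there are a trajectory of length $1\le T<W$, starting from $x$ at the beginning of the window, and a linear map $e\mapsto\xi(e)$ such that
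$$\|(x_k,u_k)\|\le R,\qquad\|x_T\|\le\varepsilon,$$
$$\|\xi_k(e)\|\le E^T\|e\|,\qquad\|y_T(e,\xi(e))\|\le\bar\mu^T\|e\|.$$

*Proof.* Shift time so that the window starts at 0, and let $M=8\Gamma$. A *stage of rank $d$* consists of:

- a trajectory from $x$ of length $S\ge h$, with $\|(x_k,u_k)\|\le(d+1)2^{-3h}$ and $\|x_S\|\le\varepsilon$;
- a $d$-dimensional space $\Xi$ of input sequences supported on $\{0,\dots,S-1\}$, with
$$\mu_d^{-S}\|y_S(0,\xi)\|\ge M\|\xi\|_{\mu_d}\qquad\forall\xi\in\Xi.\tag{6}$$

Choose an integer $c_0$ with $\lambda^{c_0}\le2^{-3/\alpha}$. A null control applied for $c_0h$ steps gives a stage of rank 0. We shall find constant integers $a,b$ such that a stage of rank $d$ and length $S$ yields either the conclusion with $T=aS$, or a stage of rank $d+1$ and length $abS$. The first alternative will always hold if $d=n$. The lemma then follows with $c_1=ac_0(ab)^n+1$.

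*Step 1: parameters.* Put $\mu=\mu_d$, $T_1=aS$, $T_2=bT_1$ and
$$\rho=2^{-6h}E^{-S},\qquad\delta=E^{-2T_1},\qquad\eta=\mu^{T_2}\delta/3.$$
Since $S\ge h$, each of $1/\rho$, $1/\varepsilon$ and $M$ is at most a constant raised to the power $S$. We can therefore fix a constant $a\ge2$ such that
$$\begin{gathered}\max\{\delta,\lambda_0^{T_1}\}\le\min\{\rho,\varepsilon\},\qquad4E^{T_1+2S}\delta\le1,\\(\bar\mu/\mu_0)^{T_1}\ge1+4\Gamma E^S,\qquad4\sum_{k\ge T_1}(\lambda_0/\mu_n)^{2k}\le\rho^2.\end{gathered}\tag{7}$$
We then fix a constant $b$ such that, for $d<n$,
$$\lambda_0^{T_2}<\eta,\qquad(\mu/\mu_{d+1})^{T_2}\delta\ge6M\lambda_0^{-S}.\tag{8}$$
Continue the given trajectory from $x_S$ by a null control, and call the result $(x^0,u^0)$. For $k\ge S$ its norm is at most $\lambda^{k-S}2^{-3h}$. Variations along it are denoted $y_k$.

*Step 2: stopping test.* By (5) with $k=S$, and by (6),
$$\|\xi\|_\mu\le\mu^{-T_1}\|y_{T_1}(0,\xi)\|\qquad\forall\xi\in\Xi.\tag{9}$$
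Hence $\|y_{T_1}(e,\xi)\|$ has a unique minimizer $\xi(e)\in\Xi$, which is linear in $e$. The vector $-y_{T_1}(0,\xi(e))$ is an orthogonal projection of $y_{T_1}(e,0)$. So (9) and (S) give $\|\xi(e)\|_\mu\le E^{T_1}\|e\|$. Also $\|x^0_{T_1}\|\le\lambda_0^{T_1}\le\varepsilon$.

If the minimum is at most $\bar\mu^{T_1}\|e\|$ for every $e$, the conclusion holds with $T=T_1$. For $d=n$ the minimum is zero by (9). We may thus assume that $d<n$ and that some unit vector $\hat e$ satisfies
$$\|y_{T_1}(\hat e,\xi)\|>\bar\mu^{T_1}\qquad\forall\xi\in\Xi.\tag{10}$$

*Step 3: a second null control.* Start $\tilde f$ from $x+\delta\hat e$ and apply $u^0$ until time $T_1$. By (S), and since $h$ is large, the state reached has norm at most
$$\lambda^{T_1-S}2^{-3h}+E^{-T_1}\le\lambda^{T_1-S}.$$
Continue by a null control and call the result $(x^1,u^1)$. For $i=0,1$ and $k\ge T_1$,
$$\|(x^i_k,u^i_k)\|\le\lambda^{\alpha(k-S)}\le\lambda_0^k\le\varepsilon.\tag{11}$$
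In particular, both are trajectories of $\tilde f$. The difference $\omega=u^1-u^0$ vanishes before $T_1$, and (7) gives $\|\omega\|_\mu\le\|\omega\|_{\mu_n}\le\rho$.

On the cylinder
$$Z=\{(\xi,s):\xi\in\Xi,\ \|\xi\|_\mu\le\rho,\ 0\le s\le1\},$$
let $X_k(\xi,s)$ be the state of $\tilde f$ started from $x$ under the input $u^0+\xi+s\omega$. All these inputs lie in $\mathbb B_R$.

*Step 4: boundary estimate.* We claim that
$$\|X_{T_2}(\xi,s)\|>2\eta\quad\text{if }\|\xi\|_\mu=\rho\text{ or }s=1.\tag{12}$$
By (8) and (11), it suffices to show that $\mu^{-T_2}\|X_{T_2}-x^i_{T_2}\|\ge\delta$ for $i=0$ or $i=1$.

Suppose that $\|\xi\|_\mu=\rho$. By (6) and (S),
$$\mu^{-S}\|X_S-x_S^0\|\ge M\rho-E^S\rho^2\ge3\Gamma\rho.$$
The two inputs differ by at most $2\rho$ in $\|\cdot\|_\mu$. So (5) gives $\mu^{-T_2}\|X_{T_2}-x^0_{T_2}\|\ge\rho\ge\delta$.

Suppose instead that $s=1$. Put $e_k=X_k-x_k^1$ and $\tau=\delta+\|\xi\|_\mu\le2\rho$. The initial states differ by $-\delta\hat e$ and the inputs differ by $\xi$. For $1\le k\le T_1$, expansion about $(x^0,u^0)$ gives
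$$\mu^{-k}\|e_k-y_k(-\delta\hat e,\xi)\|\le E^k\tau^2.$$
If $\|\xi\|_\mu\ge E^S\delta$, then $\|\xi\|_\mu\ge\tau/2$, and (6) gives
$$\mu^{-S}\|e_S\|\ge M\|\xi\|_\mu-E^S\delta-E^S\tau^2\ge\tfrac12(M-1)\tau-\tau\ge2\Gamma\tau.$$
Otherwise $\tau\le2E^S\delta$, and (10) and (7) give
$$\mu^{-T_1}\|e_{T_1}\|\ge\delta(\bar\mu/\mu_0)^{T_1}-E^{T_1}\tau^2\ge4\Gamma E^S\delta\ge2\Gamma\tau.$$
In both cases (5) yields $\mu^{-T_2}\|e_{T_2}\|\ge\tau\ge\delta$. This proves (12).

*Step 5: the new trajectory.* Let $(\xi^*,s^*)$ minimize
$$\|X_{T_2}(\xi,s)\|-\eta s$$
over the compact set $Z$. The value at $(0,0)$ is below $\eta$. By (12), the value exceeds $\eta$ if $\|\xi\|_\mu=\rho$ or $s=1$. Therefore
$$\|\xi^*\|_\mu<\rho,\qquad s^*<1,\qquad\|X_{T_2}(\xi^*,s^*)\|<2\eta\le\varepsilon.$$
Comparing this trajectory with $x^0$ by (5) gives
$$\|X_k(\xi^*,s^*)-x_k^0\|\le\Gamma(2\rho+\delta)\le3\cdot2^{-4h},\qquad k\le T_2.$$
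Its states and inputs thus have joint norm at most $(d+2)2^{-3h}<R$. It is consequently a trajectory of $f$, and $f$ and $\tilde f$ have the same Jacobians along it. Denote its variations by $y^*_k$.

For any $\xi\in\Xi$ and small $t>0$, the point $(\xi^*+t\xi,s^*+t)$ lies in $Z$. Minimality implies that $\|X_{T_2}\|$ is larger there by at least $\eta t$. Dividing by $t$ and letting $t\downarrow0$, we obtain
$$\|y^*_{T_2}(0,\xi+\omega)\|\ge\eta\qquad\forall\xi\in\Xi.\tag{13}$$

*Step 6: the new space.* Truncate $\omega$ to $\{0,\dots,T_2-1\}$. By (13), $\omega\notin\Xi$, so $\Xi'=\Xi\oplus\mathbb R\omega$ has dimension $d+1$. Let $\zeta=\xi+s\omega\in\Xi'$ and $\tau=\max\{\|\xi\|_\mu,|s|\}$. We claim that
$$\mu^{-T_2}\|y^*_{T_2}(0,\zeta)\|\ge\tau\delta/3.\tag{14}$$
If $\tau=|s|$, this follows from (13) by homogeneity. If $\tau=\|\xi\|_\mu$, then (6) and (S) give
$$\mu^{-S}\|y^*_S(0,\zeta)\|\ge(M-E^S\rho)\tau\ge3\Gamma\tau.$$
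Since $\|\zeta\|_\mu\le2\tau$, (5) shows that the left side of (14) is at least $\tau$.

Finally, $\|\zeta\|_{\mu_{d+1}}\le2\lambda_0^{-S}\tau$. Combining this with (14) and (8) gives
$$\mu_{d+1}^{-T_2}\|y^*_{T_2}(0,\zeta)\|\ge M\|\zeta\|_{\mu_{d+1}}.$$
We have constructed a stage of rank $d+1$ and length $T_2$. ∎

We now remove the regularity assumption.

**Lemma 4.** There is a constant $c_2$ such that the following holds for every large real $H$, every starting time and every $\|x\|\le2^{-H}$. There are a trajectory from $x$ of length $1\le T\le c_2H$ and a linear map $e\mapsto\xi(e)$ such that, with $y_k=y_k(e,\xi(e))$,
$$\|(x_k,u_k)\|\le2^{-\alpha H},\qquad\|x_T\|\le2^{-2H},$$
$$\|y_T\|\le2^{-H}\|e\|,\qquad\sum_{k<T}\|(y_k,\xi_k(e))\|^2\le2^{2c_2H}\|e\|^2.$$

*Proof.* Shift the starting time to 0. Fix $\psi\in(0,\frac13)$ such that $L^{2\psi}\bar\mu^{1-3\psi}\le\bar\mu^{1/2}$. Take $J$ from Lemma 1 for the number $\psi/c_1$. Choose an integer $c_3\ge2^Jc_1/\psi$ with $\bar\mu^{c_3/2}\le\frac12$, and put $N=c_3\lceil H\rceil$. Lemma 1, applied to $\lceil H\rceil$ and $N$, gives a scale $h\ge2H$. With $W=c_1h$ we have $W\le\psi N$, and disjoint irregular windows of length $W$ cover at most $\psi N$ points.

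First apply a null control for $W$ steps. This brings the state into $\mathbb B_\varepsilon$. Then repeat the following while the current time is at most $N-W$:

- If the next window of length $W$ is regular, use Lemma 3 and its correction of the current variation.
- Otherwise, use a null control for $W$ steps and set $\xi_k=0$.

Each segment ends in $\mathbb B_\varepsilon\subseteq\mathbb B_{2^{-2H}}$, and the bound on $(x_k,u_k)$ holds throughout. The process stops at a time $T\in(N-W,N]$.

At most $2\psi N$ steps are uncorrected, and each multiplies the norm of the variation by at most $L$. At least $(1-3\psi)N$ steps belong to segments from Lemma 3. Hence
$$\|y_T\|\le L^{2\psi N}\bar\mu^{(1-3\psi)N}\|e\|\le2^{-H}\|e\|.$$
At the start of each segment the variation is at most $L^N\|e\|$. The bound on $\xi$ in Lemma 3 therefore makes every $y_k$ and $\xi_k$ at most $2^{O(N)}\|e\|$. This gives the last inequality for a suitable $c_2$. ∎

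## V. Existence of ellipsoidal tubes

**Theorem 1.** For system (1), with Jacobians uniformly bounded and Lipschitz as in Section II, the following are equivalent.

1. The system is exponentially controllable.
2. There are $c\ge1$ and $r_*\in(0,1)$ such that, for every starting time and every $0<r\le r_*$, there is a tube with $x_0^0=0$, length $T\le c\log(1/r)$, size at most $r^{1/c}$ and margin $r^c$, which satisfies
$$\mathbb B_r\subseteq\mathcal X_0,\qquad\|x_T^0\|+\beta_T\|V_T^{-1/2}\|\le r^2.\tag{15}$$

Given 1), one can choose $c$ depending only on $n,L,\lambda,\alpha$, and $r_*$ depending only on these and $C,\hat r$.

*Proof.* Assume 1). We first turn a trajectory from Lemma 4 into a tube. Put $\nu=2^{-qH}$, where $q\ge c_2+1$ is a constant large enough that $(T+1)L^{2T}\le\nu^{-2}$. Let $\|e\|^2_{V_k}$ be the minimum of
$$\|y_T\|^2+\nu^2\sum_{i=k}^{T-1}\|(y_i,\xi_i)\|^2$$
over variations with $y_k=e$, and let $K_k$ be the optimal gain. Then $V_T=I$ and
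$$V_k=(A_k+B_kK_k)^\top V_{k+1}(A_k+B_kK_k)+\nu^2(I+K_k^\top K_k).$$
Using the correction from Lemma 4 gives $V_0\preceq2^{1-2H}I$. Using zero input gives $V_k\preceq\nu^{-2}I$. It follows that
$$\kappa_k\le\nu^{-1},\qquad\gamma_k\le(1-\nu^4)^{1/2}\le1-\nu^4/2.$$
With $\beta_k=\nu^8$ and $\sigma=\nu^{14}$, condition (3) follows from $(L/2+1)\nu^{13}\le\nu^{12}/2$, which holds for large $H$.

Put $p=8q$. This tube has size at most $2^{1-\alpha H}$. Its first section contains the ball of radius $2^{-(p-1)H-1/2}$ about $x_0^0$. Its last section is the ball of radius $2^{-pH}$ about $x_T^0$, and $\|x_T^0\|\le2^{-2H}$.

Now take
$$H_0=\frac{\log(1/r)}p,\qquad H_{j+1}=\Big(1+\frac1{2p}\Big)H_j.$$
Start the tube for $H_0$ at the origin. Start each later tube at the final nominal state of its predecessor, which is allowed because $2H_j\ge H_{j+1}$. Since $(p-1)H_{j+1}+\frac12\le pH_j$, the last section of each tube lies in the first section of the next.

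After division by $\beta_{k+1}$, condition (3) depends on the next section only through $V_{k+1}/\beta_{k+1}^2$, and it is preserved when that section is enlarged. The tubes therefore join to form one tube.

Stop after the first $j$ with $H_j\ge2\log(1/r)$, so that also $H_j\le4\log(1/r)$. The number of pieces is a constant and the total length is $O(\log(1/r))$. The size is at most $2r^{\alpha/p}$ and the margin is at least $r^{56q}$. The first section contains $\mathbb B_r$, and the left side of the second condition in (15) is at most $2r^4\le r^2$. This proves 2) for a suitable constant $c$ and small $r_*$.

Conversely, assume 2) and let $\|x\|\le r\le r_*$. Apply in succession the feedback laws of the tubes for $r,r^2,r^4,\dots$. A time $k$ in the tube for $r^{2^j}$ satisfies $k\le c\,2^{j+1}\log(1/r)$. Hence, with $w=0$,
$$\|(x_k,u_k)\|\le r^{2^j/c}\le r^{1/(2c)}\,2^{-k/(4c^2)}.\tag{16}$$
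Taking $r=\|x\|$ gives (2). The case $x=0$ is trivial. ∎

**Corollary 1.** Let (1) be exponentially controllable and $r\le r_*$.

- One time-varying affine feedback law makes all undisturbed solutions from $\mathbb B_r$ satisfy (16).
- Another keeps $\|(x_k,u_k)\|\le r^{1/c}$ for all time, for all $x_0\in\mathbb B_r$ and all disturbances $\|w_k\|\le r^c$. For a time-invariant system it can be taken periodic, with period at most $c\log(1/r)$.

*Proof.* The first law was constructed above. For the second, use tubes for the same $r$ repeatedly. ∎

*Remark 1.* These laws depend on $r$ and need not leave the origin at rest, so there is no conflict with [7]. The periodic tube can take the place of a terminal set when no terminal gain exists.

## VI. Online optimization and parameter learning

Consider now the model class of [1],
$$x_{t+1}=f(x_t,u_t,\theta)+w_t,\qquad f=f_0+\sum_{i=1}^{n_\theta}\theta_if_i,$$
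where the subscripts now index time-invariant basis functions. Each has a Lipschitz Jacobian on $\mathbb B_1$ and vanishes at the origin. The state is measured exactly, $\theta$ lies in a known compact polytope $\Theta_0$, and $w_t$ lies in a known compact polytope $\mathcal W$. Let $d_{\mathcal W}=\max_{w\in\mathcal W}\|w\|$. The constraint set $\mathcal X\times\mathcal U$ is assumed to contain $\mathbb B_1$, after scaling if necessary.

Suppose that $f(\cdot,\cdot,\theta)$ is exponentially controllable with the same $C,\hat r,\lambda,\alpha$ for all $\theta\in\Theta_0$. Theorem 1 then holds with common $c,r_*$.

Take the tube for an estimate $\hat\theta$ and a radius $r$, and keep its data $x_i^0,u_i^0,K_i,V_i$ fixed. At step $k$ of this tube, with measured state $x$, we impose the following constraints on variables $z_i,v_i,\beta_i$, for $k\le i<T$:
$$\begin{aligned}
&z_{i+1}=A_iz_i+B_iv_i,\\
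&\beta_{i+1}\ge\gamma_i\beta_i+\|V_{i+1}\|^{1/2}\Big(\tfrac L2\big(\|(z_i,v_i)\|+\kappa_i\beta_i\big)^2+r^c\Big),\\
&\|(x_i^0+z_i,\ u_i^0+v_i)\|+\kappa_i\beta_i\le r^{1/c},\\
&\beta_k\ge\|x-x_k^0-z_k\|_{V_k},\\
&\|x_T^0+z_T\|+\beta_T\|V_T^{-1/2}\|\le r^2.
\end{aligned}\tag{17}$$
Minimizing a quadratic cost bound such as that of [1] subject to (17) is a second order cone program with $O(T)$ cones. The input applied is
$$u=u_k^0+v_k+K_k(x-x_k^0-z_k).\tag{18}$$
The guarantees below hold for any feasible point.

Define *levels* $r_j=r_*^{2^j}$ for $j\ge0$. Let $j_{\max}$ be the largest $j$ with $d_{\mathcal W}\le r_j^{c(n_\theta+2)}$, and set $j_{\max}=\infty$ if $d_{\mathcal W}=0$.

**Algorithm 1.** Set $\Theta\gets\Theta_0$, choose $\hat\theta\in\Theta$, and repeat the following *episode*.

1. Find the largest $j\le j_{\max}$ with $\|x_t\|\le r_j$, and take the tube for $\hat\theta$ and $r=r_j$. If $d_{\mathcal W}=0$ and $x_t=0$, apply zero input from then on.
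2. At each step of the tube, solve (17), apply (18) and measure the next state.
3. If at some step $\|x_{t+1}-f(x_t,u_t,\hat\theta)\|>r^c$, *interrupt* the episode. Set
$$\Theta\gets\Theta\cap\{\theta':x_{t+1}-f(x_t,u_t,\theta')\in\mathcal W\}$$
and choose a new $\hat\theta\in\Theta$.

The sets $\Theta$ are nested polytopes containing $\theta$. Each new estimate can be found by a linear program.

## VII. Recursive feasibility and stability

**Lemma 5.** Problem (17) is feasible at every step of an episode at level $j$, and $\|(x_t,u_t)\|\le r_j^{1/c}$ throughout it. An uninterrupted episode ends in $\mathbb B_{r_{j+1}}$.

*Proof.* At the first step, $z=v=0$ and the scalings of the tube are feasible by Theorem 1. Given a feasible point at step $k$, the pair $(x,u)$ lies within $\kappa_k\beta_k$ of $(x_k^0+z_k,u_k^0+v_k)$. This gives the bound on $(x_t,u_t)$, and it bounds the linearization error by $\frac L2(\|(z_k,v_k)\|+\kappa_k\beta_k)^2$.

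Unless the episode is interrupted, the next state $x^+$ therefore satisfies $\|x^+-x_{k+1}^0-z_{k+1}\|_{V_{k+1}}\le\beta_{k+1}$. The tail of the feasible point remains feasible, and the terminal constraint gives the last claim. ∎

**Lemma 6.** If $r_*$ is small enough, Algorithm 1 is interrupted at most $n_\theta$ times.

*Proof.* Suppose there are $n_\theta+1$ interruptions. At the $i$th, let $\hat\theta_i$ be the estimate being discarded and let $D_i=[f_1\ \cdots\ f_{n_\theta}]$ be the regressor. Choose a unit vector $a_i$ aligned with $D_i(\theta-\hat\theta_i)$. The square matrix
$$G_{il}=a_i^\top D_i(\theta-\hat\theta_l)$$
has order $n_\theta+1$ and rank at most $n_\theta$.

All its entries have modulus at most $2Lr_*^{1/c}\le1$. For $l>i$, both $\theta$ and $\hat\theta_l$ are consistent with the $i$th stored observation, so $|G_{il}|\le2d_{\mathcal W}$. If $d_{\mathcal W}=0$, then $G$ is triangular with a positive diagonal, which is a contradiction.

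Otherwise put $\tau=r_{j_{\max}}^c/2$. For small $r_*$ we have $d_{\mathcal W}\le(2\tau)^{n_\theta+2}\le\tau$, and hence $G_{ii}\ge\tau$. Every permutation other than the identity uses an entry above the diagonal. Thus
$$\det G\ge\tau^{n_\theta+1}-2(n_\theta+1)!\,(2\tau)^{n_\theta+2}>0$$
for small $r_*$, which is again a contradiction. ∎

**Theorem 2.** Let the model of Section VI be exponentially controllable, uniformly over $\theta\in\Theta_0$, and let $r_*$ be small enough. Then there are $\bar r,\chi>0$ with the following property. If $\|x_0\|\le\bar r$ and $d_{\mathcal W}\le\bar r$, then for every $\theta\in\Theta_0$ and every disturbance sequence in $\mathcal W$, Algorithm 1 is feasible at all times, satisfies $(x_t,u_t)\in\mathcal X\times\mathcal U$, and ensures
$$\|(x_t,u_t)\|\le2^{-\chi t}\|x_0\|^\chi+d_{\mathcal W}^\chi\qquad\forall t\ge0.\tag{19}$$
Conversely, suppose that any controller, even one that knows $\theta$, achieves (19) for $\mathcal W=\{0\}$, all small $x_0$ and all $\theta\in\Theta_0$. Then the model is uniformly exponentially controllable.

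*Proof.* The converse is immediate from Definition 1. For the direct part, choose an integer $g$ with $2^g\ge2c$, and set $\bar r=r_{n_\theta g}^{c(n_\theta+2)}$. The first level is then at least $n_\theta g$.

An uninterrupted episode raises the level, unless it is already $j_{\max}$. After an interruption at level $j\ge g$, and for small $r_*$,
$$\|x_{t+1}\|\le Lr_j^{1/c}+d_{\mathcal W}\le r_j^{1/(2c)}\le r_{j-g}.$$
So an interruption lowers the level by at most $g$. Let $\bar j$ be the highest level used up to time $t$. By Lemma 6, the current level is at least $\bar j-n_\theta g\ge0$. The algorithm is therefore always defined. Lemma 5 gives feasibility, constraint satisfaction and
$$\|(x_t,u_t)\|\le r_{\bar j}^{\chi_0},\qquad\chi_0=2^{-n_\theta g}/c.$$

If $\bar j=j_{\max}$, then $r_{\bar j}^{2c(n_\theta+2)}<d_{\mathcal W}$ by the definition of $j_{\max}$.

If $\bar j<j_{\max}$, the choice of the first level gives $r_{\bar j}^2<\|x_0\|$. Moreover, levels have increased strictly between interruptions. Summing the episode lengths over at most $n_\theta+1$ such runs gives $t\le2c(n_\theta+1)\log(1/r_{\bar j})$. The geometric mean of these two bounds on $r_{\bar j}$ is
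$$r_{\bar j}\le\|x_0\|^{1/4}\,2^{-t/(4c(n_\theta+1))}.$$
Both cases imply (19) with $\chi=\chi_0/(4c(n_\theta+2))$. ∎

*Remark 2.* A run needs tubes for at most $n_\theta+1$ estimates and, if $d_{\mathcal W}>0$, for $O(\log\log(1/d_{\mathcal W}))$ levels. Computing these tubes is a separate planning problem, which we do not claim is convex.

Even deciding whether they exist at all small radii is NP-hard. For a quartic form $P$, the system $x^+=x+u_0^4+P(u_1,\dots,u_m)$ is exponentially controllable exactly when $P$ takes a negative value, and testing this is NP-hard [24].

## VIII. Examples

We first locate the usual assumption within Definition 1. The following is a version of a standard observation; compare [22].

**Lemma 7.** For a time-invariant system (1), the linearization $(A,B)$ at the origin is stabilizable if and only if (2) holds with some $\alpha>\frac12$.

*Proof.* A stabilizing linear gain gives $\alpha=1$. Conversely, suppose that $\ell^*A=\zeta\ell^*$ and $\ell^*B=0$, with $\|\ell\|=1$ and $|\zeta|\ge1$. Along a null control,
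$$|\ell^*x_0|\le\tfrac L2\sum_k\|(x_k,u_k)\|^2=O(\|x_0\|^{2\alpha}).$$
This cannot hold for all small $x_0$ if $\alpha>\frac12$. ∎

The terminal gain in [1] thus confines that method to $\alpha>\frac12$, whereas Theorems 1 and 2 cover every $\alpha>0$.

**Example 1 (a vehicle in chained form).** Let
$$x_1^+=x_1+u_1,\qquad x_2^+=x_2+u_2,\qquad x_3^+=x_3+\theta x_2u_1,\qquad\theta\in[1,2].$$
One step sets $x_1=x_2=0$. Traversing a square of area $|x_3|/\theta$ in the appropriate direction then cancels $x_3$. So Theorem 2 applies with $\alpha=\frac12$, although the linearization is not stabilizable for any $\theta$.

**Example 2 (no accessibility and an unknown control direction).** Let
$$x_1^+=x_1/2,\qquad x_2^+=2x_2+(\theta+x_1)u+u^3,\qquad\theta\in[-1,1].$$
By Chebyshev's extremal property, every odd monic cubic maps $[-s,s]$ onto a set containing $[-s^3/4,s^3/4]$. Hence an input with $|u|\le2|x_2|^{1/3}$ sets $x_2^+=0$. Theorem 2 applies with $\alpha=\frac13$. Here the state $x_1$ cannot be influenced, and the linear control gain has unknown sign and may vanish.

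**Example 3 (asymptotic controllability is not enough).** Consider a discrete time version of Artstein's circles [23], with $x\in\mathbb C$ and $u\in\mathbb R$:
$$x^+=\frac x{1-ux},\qquad\text{so that}\qquad\frac1{x^+}=\frac1x-u.$$
This system is analytic on $\mathbb B_1$. Choose $u=\pm|x|$, with sign opposite to that of $\operatorname{Re}(1/x)$, and with either sign if the real part vanishes. Then $|x^+|^{-2}\ge|x|^{-2}+|x|^2$, so small states and their inputs decrease to zero.

However, no finite sequence of continuous feedback laws that keeps $(x,u)$ in $\mathbb B_1$ maps the circle $|x|=r$ into the disc $|x|<r$. Since $|ux|<1$, the image of the circle still winds once around the origin, and so it meets the imaginary axis. The quantity $\operatorname{Im}(1/x)$ is conserved. At such a meeting point,
$$1/|x_T|=|\operatorname{Im}(1/x_0)|\le1/r.$$
In particular, no tube satisfies (15), whatever its length or margin.

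**Example 4 (Lipschitz continuity is not enough).** In Example 3, replace $u$ in the dynamics by $\operatorname{sat}(u/|x|)/(2|x|)$, where $\operatorname{sat}$ is saturation at $\pm1$, and put $f(0,u)=0$. The resulting map is Lipschitz. The same choice of $u$ gives $|x^+|^{-2}\ge\frac54|x|^{-2}$, so (2) holds with $\alpha=1$. The winding argument is unchanged, and again no continuous feedback shrinks a ball.

## IX. Conclusion

For discrete time systems with uniformly bounded and Lipschitz Jacobians, local exponential controllability in open loop is necessary and sufficient for the contracting ellipsoidal tubes of Theorem 1. Once the nominal trajectory may leave the setpoint, restricting the design to linearization and affine feedback costs only a change in the radius, rate and Hölder exponent. The same is true of an unknown affine parameter, provided controllability is uniform over the parameter set.

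The constant $c$ produced by the proof grows very rapidly with the state dimension, and the guaranteed neighbourhoods are correspondingly small. Finding the best exponents, and efficient ways to compute the tubes for structured models, are questions left open here.
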